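# The Polynomial Error of Semi-random Mixture Clustering: Sharp Lower Bounds for SDP Relaxation and for All Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the clustering of $n$ points from a mixture of $k$ Gaussians in $\mathbb R^d$, at signal-to-noise ratio $s$, after an adversary has multiplied each noise vector by a factor in $[-\theta,1]$. For $\theta=0$, Fei and Chen bounded the error of a semidefinite programming (SDP) relaxation by an exponential term plus $\widetilde O(kd/(ns^4))$, and conjectured that this cannot be improved. Their argument applies to every $\theta\le1$.

We determine the polynomial term, including its constant. Let $m_\theta$ and $q_\theta$ be the mean and the median of $\max\{Z,-\theta Z\}$, where $Z$ is standard normal. When $n\gg kd$ and $k+\log n\ll s^2\ll\sqrt d$, the worst-case error of the SDP is $(8m_\theta^2+o(1))\,kd/(ns^4)$. The minimax error is $(4q_\theta^2+o(1))\,kd/(ns^4)$, and it is attained in polynomial time. Exact recovery has sharp thresholds at $s^4=8m_\theta^2d$ for the SDP and at $s^4=8q_\theta^2d$ for the best estimator.

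Since $q_\theta>0$ exactly when $\theta>0$, the polynomial term at $\theta=0$ is a limitation of the SDP. Once points may overshoot their centers by any fixed proportion, it binds every estimator, regardless of the sample size.

## 1 Introduction

We consider the semi-random mixture model of Awasthi and Vijayaraghavan [1]. Points are drawn around $k$ centers, and an adversary who sees all of them moves each one towards its own center. Fei and Chen [6] proved that an SDP relaxation of balanced $k$-means satisfies

$$
\text{error(SDP)}\lesssim\text{error(IP)}+\widetilde O\Big(\frac{kd}{ns^4}+e^{-\Omega(s^4)}\Big),\qquad \text{error(IP)}\lesssim e^{-\Omega(s^2)}. \tag{1}
$$

Here $s$ is the signal-to-noise ratio (SNR), and IP is an oracle integer program that knows the centers. Without the adversary, the SDP error is bounded by the IP error alone, a property they call *hidden integrality*.

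At high SNR the polynomial term dominates (1). Fei and Chen expected it to be unavoidable, on the evidence of a lower bound in [1] for locally optimal $k$-means clusterings. That bound leaves two questions open:

1. How large is the error of the SDP itself, whose solution need not be a clustering?
2. Can any other estimator do better?

### 1.1 Our Contributions

We answer both questions for a family of adversaries. Let $\alpha_i$ be the factor applied to the $i$-th noise vector. The model of [1, 6] has $\alpha_i\in[0,1]$, but the proof of (1) uses only $|\alpha_i|\le1$. We therefore allow $\alpha_i\in[-\theta,1]$, where $\theta\in[0,1]$ is the *overshoot*. Each point stays on the line through its center and never moves farther from that center.

The adversary can turn a noise coordinate $z$ into at most $\rho(z):=\max\{z,-\theta z\}$. For $Z\sim N(0,1)$, the mean $m_\theta$ and median $q_\theta$ of $\rho(Z)$ are given by

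$$
m_\theta=\frac{1+\theta}{\sqrt{2\pi}},\qquad \Phi(q_\theta)-\Phi(-q_\theta/\theta)=\frac12\ \ (\theta>0),\qquad q_0=0. \tag{2}
$$

Our sharp results (Theorems 3 and 4) say that the mean governs the SDP and the median governs the problem.

| | Worst-case error | Exact recovery threshold |
|---|---|---|
| SDP | $(8m_\theta^2+o(1))\,kd/(ns^4)$ | $s^4=8m_\theta^2\,d$ |
| Best estimator | $(4q_\theta^2+o(1))\,kd/(ns^4)$ | $s^4=8q_\theta^2\,d$ |

The lower bound for all estimators is non-asymptotic (Theorem 1). It comes from two instances with different labels that produce identical data. We also remove the logarithmic factor in (1), for general sub-Gaussian noise (Theorem 2).

### 1.2 Paper Organization

Section 2 reviews earlier work. Section 3 defines the model and the algorithms, and Section 4 states the results. Sections 5–7 contain the proofs, and Section 8 concludes. Standard Gaussian estimates are collected in the Appendix.

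## 2 Related Work

Without an adversary, clustering errors decay exponentially in the SNR. This was shown for Lloyd's algorithm in [11] and for SDP relaxations in [6, 8]. Sharp exponents and exact recovery thresholds appear in [13, 3] and, for a growing number of components, in [2]. The lower bounds in that line of work place a Gaussian prior on the centers, as we do. The analysis in [2] also expresses the SDP error through margins relative to the empirical cluster means.

Semi-random models were first studied for graph problems; see [7]. Moitra, Perry and Wein [12] showed that a monotone adversary shifts the information-theoretic threshold of the stochastic block model. For mixtures, the closest work is [1, 6]. Our hard instance for the SDP uses the idea from [1] that selective shrinking pulls an empirical mean in a chosen direction. Our expansion of the SDP objective refines the basic inequality of [6].

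We also borrow from robust statistics. The minimax bias of the median under contamination goes back to Huber [9], and inverse-square weights to Tyler [14]. Using a covariance matrix to find the few directions in which a mean is unreliable is an idea from [10, 5]. Contamination guarantees do not apply here, since our adversary may move every point.

## 3 Models and Algorithms

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. For a matrix $M$, $M_S$ is the submatrix with rows in $S$, and $M_{\bullet a}$ is column $a$. Constants $c,C,C_1,\dots$ are universal. Cluster indices are taken modulo $k$.

### 3.2 Semi-random Model with Overshoot

We scale the noise level to one, so the SNR equals the center separation.

**Model 1.** Let $k\ge2$ and $n=k\ell$. The centers $\mu_1,\dots,\mu_k\in\mathbb R^d$ satisfy $\Delta_{ab}:=\|\mu_a-\mu_b\|\ge s$ for $a\ne b$. The labeling $\sigma:[n]\to[k]$ has clusters $C_a:=\sigma^{-1}(a)$ of size $\ell$. The matrix $G$ has independent rows $g_i\sim N(0,I_d)$. A possibly randomized adversary sees $(\mu,\sigma,G)$ and picks $\alpha\in[-\theta,1]^n$. We observe

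$$
h_i=\mu_{\sigma(i)}+\tilde g_i,\qquad \tilde g_i:=\alpha_ig_i,\qquad i\in[n].
$$

An *instance* is a choice of centers, labeling and adversary. Let $\operatorname{err}(\hat\sigma,\sigma)$ be the fraction of misclassified points, minimized over permutations of the labels. It satisfies the triangle inequality. The minimax error is

$$
\mathcal R_\theta:=\inf_{\hat\sigma}\ \sup_{\text{instances}}\ \mathbb E\operatorname{err}(\hat\sigma,\sigma),
$$

where estimators may be randomized and may know $k$, $s$ and $\theta$.

### 3.3 Semidefinite Programming Relaxation

With $A_{ij}:=\|h_i-h_j\|^2$, the relaxation studied in [6] is

$$
\widehat Y\in\arg\min\big\{\langle Y,A\rangle:\ Y\mathbf 1=\ell\mathbf 1,\ \operatorname{diag}(Y)=\mathbf 1,\ Y\succeq0,\ Y\ge0\big\}. \tag{3}
$$

It estimates the matrix $Y^*_{ij}:=\mathbb I\{\sigma(i)=\sigma(j)\}$. We measure its error by

$$
\operatorname{err}(Y):=\frac{\|Y-Y^*\|_1}{4\|Y^*\|_1}.
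$$

The factor 4 puts the two errors on the same scale: in the cluster matrix of a labeling with $o(\ell)$ mistakes, each mistake changes $(4+o(1))\ell$ entries.

### 3.4 Explicit Clustering

Our estimator treats each row of $\widehat Y$ as a soft cluster. It finds a line that passes close to the center of that cluster, and takes a median along the line. Let $K:=\sqrt{\min\{d,\ell/d\}}$.

**Algorithm 1 (center).** Input: weights $p\in[0,1]^n$ with sum $\ell$.

1. Set $\bar h=\frac1\ell\sum_jp_jh_j$, $\ w_j=\min\{K,\ d/\|h_j-\bar h\|^2\}$ and $\bar w=\frac1\ell\sum_jp_jw_j$.
2. Set $z=\frac1{\ell\bar w}\sum_jp_jw_jh_j$ and $\Sigma=\frac1\ell\sum_jp_jw_j(h_j-z)(h_j-z)^\top$.
3. Let $u$ be a unit eigenvector for the smallest eigenvalue of $\Sigma$. Let $y$ be a median of the numbers $\langle h_j,u\rangle$ with weights $p_j$.
4. Output $\nu=z+(y-\langle z,u\rangle)u$.

Given estimated centers $c_1,\dots,c_k$, set $\gamma:=s^2-s^{3/2}(\log n)^{1/4}$ and

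$$
D_a(x):=\min_{v\in\mathbb R^k}\big\{\|v\|^2:\ \|x-c_b\|^2+v_b\ge\|x-c_a\|^2+v_a+\gamma\ \text{ for all }b\ne a\big\}. \tag{4}
$$

This measures how much the squared distances must be perturbed for $a$ to win with margin $\gamma$.

**Algorithm 2 (labels).**

1. Apply Algorithm 1 to each row of $\widehat Y$, obtaining $\nu_1,\dots,\nu_n$.
2. Call $\nu_i$ *popular* if at least $\ell/2$ of the $\nu_j$ lie within distance 2 of it. Choose a maximal family of popular points with pairwise distances above 6. If it does not have $k$ members, output any labeling.
3. Let $c_a$ be the average of the $\nu_j$ within distance 4 of the $a$-th member.
4. Assign labels in one of two ways.
   - *Randomized rule:* give point $i$ the label $a$ with probability $(1-D_a(h_i)/\gamma^2)_+$, and place any remaining probability arbitrarily. Lemma 5 shows that this is well defined.
   - *Balanced rule:* minimize $\sum_i\|h_i-c_{\hat\sigma(i)}\|^2$ over labelings with all clusters of size $\ell$.

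Beyond solving (3), this requires only eigenvector computations and either convex quadratic programs or one assignment problem.

## 4 Main Results

### 4.1 Non-asymptotic Bounds

**Theorem 1 (Lower bound for all estimators).** *Let $\theta\in(0,1]$ and $\epsilon\in(0,1)$, and set $\beta:=k^2e^{-\epsilon^2d/8}$. Let $r$ be an integer with*

$$
1\le r\le\min\Big\{\frac\ell2,\ \frac{8(1-\epsilon)^3q_\theta^2\,d}{s^4}\Big\}.
$$

*Then $\mathcal R_\theta\ge(1-\beta)\frac{kr}{2n}$. Moreover, every estimator has an instance on which it misclassifies at least $kr/2$ points with probability at least $(1-\beta)/2$.*

The proof is in Section 5. The next theorem, proved in Section 6, gives an upper bound of the same order.

**Theorem 2 (Rate of SDP).** *In Model 1, allow any independent $g_i$ satisfying $\mathbb Ee^{\langle g_i,v\rangle}\le e^{\|v\|^2/2}$ for all $v$. If $s^2\ge Ck$ and $\ell\ge d+\log n$, then for every $\theta\in[0,1]$,*

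$$
\mathbb E\operatorname{err}(\widehat Y)\le C\Big(e^{-s^2/C}+\frac{kd}{ns^4}+\frac1{n^2}\Big).
$$

**Corollary 1.** *If $\ell\ge d+\log n$ and $C\big(k+\log\frac n{kd}\big)\le s^2\le q_\theta\sqrt d$, then*

$$
\frac{q_\theta^2}8\cdot\frac{kd}{ns^4}\le\mathcal R_\theta\le C\,\frac{kd}{ns^4}.
$$

*Proof.* For the lower bound, use Theorem 1 with $\epsilon=1/2$ and $r=\lfloor q_\theta^2d/s^4\rfloor$. Here $\beta\le1/2$ because $d\ge s^4\ge C^2k^2$. For the upper bound, [6, Theorem 3] rounds $\widehat Y$ to a labeling with $\operatorname{err}(\hat\sigma,\sigma)\lesssim\operatorname{err}(\widehat Y)$ deterministically. The middle term of Theorem 2 dominates in the stated range. ∎

### 4.2 Sharp Constants and Thresholds

We now fix $\theta\in[0,1]$ and let $n\to\infty$ with

$$
\frac n{kd}\to\infty,\qquad\frac{s^2}{k+\log n}\to\infty,\qquad s^4=O(d). \tag{5}
$$

All $o(\cdot)$ terms are uniform over instances, and $\eta>0$ is an arbitrary constant.

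**Theorem 3 (Sharp limits of SDP).** *Under Model 1 and (5), each of the following holds with probability $1-o(1)$.*

*(a) On every instance, every solution of (3) satisfies*

$$
\operatorname{err}(\widehat Y)\le(8m_\theta^2+o(1))\frac{kd}{ns^4}.
$$

*If $s^4=o(d)$, there is an instance on which every solution has error at least $(8m_\theta^2-o(1))\,kd/(ns^4)$.*

*(b) If $s^4\ge(8m_\theta^2+\eta)d$, then on every instance $Y^*$ is the unique solution. If $s^4\le(8m_\theta^2-\eta)d$, there is an instance on which $Y^*$ is not a solution.*

**Theorem 4 (Sharp limits of the problem).** *Under Model 1 and (5), the following hold.*

*(a) If $s^4=o(d)$, then*

$$
\mathcal R_\theta=(4q_\theta^2+o(1))\frac{kd}{ns^4},
$$

*and Algorithm 2 with the randomized rule attains this bound.*

*(b) If $s^4\ge(8q_\theta^2+\eta)d$, Algorithm 2 with the balanced rule recovers the clusters exactly with probability $1-o(1)$. If $s^4\le(8q_\theta^2-\eta)d$, every estimator fails to do so on some instance with probability at least $1/2-o(1)$.*

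These theorems are proved in Sections 6 and 7.

### 4.3 Consequences and Comparison with Existing Results

**The original model.** At $\theta=0$, the worst-case SDP error is $(4/\pi+o(1))\,kd/(ns^4)$, and the exactness threshold of the SDP is $s^4=4d/\pi$. Thus, in the regime (5), the polynomial term in [6, Corollary 2] can lose its logarithm and no more. As a statement about all estimators, however, the conjectured optimality fails for spherical Gaussian noise: Theorem 4 gives $\mathcal R_0=o(kd/(ns^4))$.

**Positive overshoot.** For each fixed $\theta>0$, Corollary 1 shows that the SDP is minimax optimal up to a constant. Under (5), an oracle that knows the centers makes no mistakes with high probability, even with the noise inflated by a constant. Hence no estimator has the hidden integrality property. A small overshoot already matters, since (2) gives $q_\theta\sim\theta\sqrt{2\log(1/\theta)}$ as $\theta\to0$.

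**Exact recovery.** Without an adversary, the threshold for fixed $k$ and $n\gg d$ is $s^2=8\log n$ [3]. Overshoot raises it to $s^2=q_\theta\sqrt{8d}$, which does not depend on $n$. The SDP never reaches this threshold. Indeed, for $\theta>0$ the distribution function of $\rho(Z)$ is strictly concave on $[0,\infty)$, so $q_\theta<m_\theta$ by Jensen's inequality. At $\theta=1$ the two thresholds are $s^4\approx3.64\,d$ and $s^4\approx5.09\,d$.

**Earlier lower bounds.** The bound of [1, Theorem 4.1] concerns locally optimal $k$-means clusterings, has an unspecified constant, and takes $n$ to be a large polynomial in $k$ and $d$. To our knowledge, Theorem 1 is the first lower bound of order $kd/(ns^4)$ that holds for all estimators against a rescaling adversary. It requires $\theta>0$, and Theorem 4 shows that it must.

## 5 Proof of Theorem 1

Write $q=q_\theta$. We build two random instances on one probability space. Step 1 gives a few *target* points two equally likely explanations, whose centers are close. Step 2 uses the adversary to make all other points consistent with both. The following lemma, proved in Section 5.1, makes Step 2 possible.

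**Lemma 1.** *If $\|v\|\le2q$, there is a random triple $(g,g',\alpha)$ such that $g$ and $g'$ each have law $N(0,I_d)$, $\alpha\in[-\theta,1]$, and $\alpha g=v+\alpha g'$ almost surely.*

### Step 1: two explanations of the targets

Fix a balanced labeling $\sigma$ and target sets $V_a\subset C_a$ of size $r$. Let $\sigma'$ give $V_a$ the label $a+1$ and agree with $\sigma$ elsewhere. Then $\sigma'$ is balanced. Each $C_a$ meets each cluster of $\sigma'$ in at most $\ell-r$ points, so $\operatorname{err}(\sigma,\sigma')=kr/n$.

Draw independent centers $\mu_a\sim N(0,\kappa I_d)$, where $\kappa:=s^2/(2(1-\epsilon)d)$. For $i\in V_a$, set $\alpha_i=1$ and $h_i=\mu_a+g_i$ with independent standard Gaussian $g_i$. Define

$$
\lambda:=\frac\kappa{1+r\kappa},\qquad T_a:=\sum_{i\in V_a}h_i,\qquad\zeta_a:=\mu_a-\lambda T_a,\qquad\mu'_a:=\zeta_a+\lambda T_{a-1}.
$$

For $i\in V_a$, we have $\operatorname{Cov}(\zeta_a,h_i)=(\kappa-\lambda(1+r\kappa))I_d=0$. By joint Gaussianity, the i.i.d. vectors $\zeta_a$ are independent of the i.i.d. blocks $(h_i)_{i\in V_a}$. Consequently,

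$$
\big(\mu'_{a+1},(h_i)_{i\in V_a}\big)_{a\in[k]}\ \overset{\mathrm d}=\ \big(\mu_a,(h_i)_{i\in V_a}\big)_{a\in[k]}.
$$

So $\mu'$ has the same law as $\mu$. Also, the vectors $g'_i:=h_i-\mu'_{a+1}$, for $i\in V_a$ and $a\in[k]$, are i.i.d. standard Gaussian and independent of $\mu'$.

The difference $\mu_a-\mu'_a=\lambda(T_a-T_{a-1})$ is a centered spherical Gaussian with coordinate variance $2\lambda^2r(1+r\kappa)\le2r\kappa^2$. Each of the events $\chi^2_d>(1+\epsilon)d$ and $\chi_d^2<(1-\epsilon)d$ has probability at most $e^{-\epsilon^2d/8}$. A union bound over $2\binom k2+k=k^2$ such events gives an event $\mathcal E$ of probability at least $1-\beta$. On $\mathcal E$, both $\mu$ and $\mu'$ are $s$-separated, and for all $a$,

$$
\|\mu_a-\mu_a'\|^2\le2r\kappa^2(1+\epsilon)d=\frac{(1+\epsilon)\,rs^4}{2(1-\epsilon)^2d}\le4q^2.
$$

### Step 2: the remaining points

Condition on everything drawn in Step 1. For each $i\in C_a\setminus V_a$, draw $(g_i,g_i',\alpha_i)$ independently from Lemma 1. Use $v=\mu'_a-\mu_a$ if $\mathcal E$ holds, and $v=0$ otherwise.

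The conditional law of each of $g_i$ and $g_i'$ is standard Gaussian. Hence $G$ is a standard Gaussian matrix independent of $\mu$, and $G'$ is one independent of $\mu'$. The conditional law of $\alpha$ given $(\mu,G)$ is a valid randomized adversary, and so is its conditional law given $(\mu',G')$.

We therefore have two mixtures of instances, with labelings $\sigma$ and $\sigma'$, each valid whenever its centers are $s$-separated. On $\mathcal E$ they produce the same data:

$$
\mu_{\sigma(i)}+\alpha_ig_i=\mu'_{\sigma'(i)}+\alpha_ig'_i\qquad\text{for all }i\in[n].
$$

### Step 3: the two-point argument

Run an estimator on both data sets with the same random seed. On $\mathcal E$ its outputs agree, so its two errors sum to at least $kr/n$, and one of them is at least $kr/(2n)$. The event $\mathcal E$ is contained in the event that $\mu$ is separated, and likewise for $\mu'$. Conditioning on the centers in each mixture gives

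$$
2\sup\mathbb E\operatorname{err}\ge(1-\beta)\frac{kr}n.
$$

In the same way, in one of the two mixtures the centers are separated and the error is at least $kr/(2n)$ with probability at least $(1-\beta)/2$. Some separated choice of centers attains this probability. ∎

### 5.1 Proof of Lemma 1

For $c\ge0$ and all $x$, we have $\Phi(c+x)+\Phi(c-x)\le2\Phi(c)$, since the normal density at $c+|x|$ is at most the density at $c-|x|$. Thus, for $c\geq 0$,

$$
\Phi(z)+\Phi(z')=2\Phi(c)\quad\Longrightarrow\quad z+z'\ge2c. \tag{6}
$$

Let $U$ be uniform on $(0,1)$. Let $U'$ be the fractional part of $2\Phi(q)-U$, which is also uniform. Then $Z:=\Phi^{-1}(U)$ and $Z':=\Phi^{-1}(U')$ are standard normal. There are two cases.

- If $U+U'=2\Phi(q)$, then $Z+Z'\ge2q$ by (6).
- If $U+U'=2\Phi(q)-1$, then $\Phi(-Z)+\Phi(-Z')=2\Phi(q/\theta)$ by (2). So $Z+Z'\le-2q/\theta$ by (6).

In both cases $\alpha:=\|v\|/(Z+Z')$ lies in $[-\theta,1]$. Write $v=\|v\|u$ with $u$ a unit vector, and let $g_\perp$ be an independent standard Gaussian vector on $u^\perp$. Then $g:=Zu+g_\perp$ and $g':=-Z'u+g_\perp$ satisfy $\alpha(g-g')=v$. ∎

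## 6 Proof of Theorems 2 and 3

Step 1 expands the SDP objective. Steps 2 and 3 derive the upper bounds, and Step 4 constructs the hard instance. The lemmas are proved in Sections 6.1–6.3. Write $m=m_\theta$.

### Step 1: basic identity

Given possibly data-dependent vectors $c_1,\dots,c_k$, set $e_a:=c_a-\mu_a$ and define $W\in\mathbb R^{n\times k}$ by

$$
W_{ia}:=2\langle\tilde g_i,e_a\rangle\,\mathbb I\{|\langle\tilde g_i,e_a\rangle|>s\}.
$$

Suppose $s\ge1$ and $\max_a\|e_a\|=O(1)$. For $i\in C_a$ and $b\ne a$, expanding the squares gives

$$
\|h_i-c_b\|^2-\|h_i-c_a\|^2=\Delta_{ab}^2+2\langle\tilde g_i,\mu_a-\mu_b\rangle+W_{ia}-W_{ib}+O(\Delta_{ab}). \tag{7}
$$

Except in Lemma 3, this section takes $c_a$ to be the empirical mean of $\{h_i:i\in C_a\}$. For $Y$ feasible in (3), define

$$
X_{ib}:=\frac1\ell\sum_{j\in C_b}(Y-Y^*)_{ij},\qquad\xi_i:=\sum_{b\ne\sigma(i)}X_{ib},\qquad t:=\sum_i\xi_i,\qquad f(Y):=\frac1\ell\langle Y-Y^*,A\rangle.
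$$

The entries of $Y$ lie in $[0,1]$ and its rows sum to $\ell$. Hence $X_{ib}\ge0$ for $b\ne\sigma(i)$, and $X_{i\sigma(i)}=-\xi_i\in[-1,0]$. It follows that

$$
\|X\|_F^2\le2t,\qquad\operatorname{err}(Y)=\frac t{2n}.
$$

**Lemma 2.** *If $s\ge1$, $\max_a\|e_a\|=O(1)$ and $\|G\|^2=O(n)$, then every feasible $Y$ satisfies*

$$
f(Y)=\sum_a\sum_{i\in C_a}\sum_{b\ne a}X_{ib}\Big[\Delta_{ab}^2+4\langle\tilde g_i,\mu_a-\mu_b\rangle+O(\Delta_{ab}+k)\Big]-2\langle X,W\rangle.
$$

### Step 2: proof of Theorem 2

For fixed $S$ and unit vectors $u,v$, the variable $u^\top G_Sv$ is sub-Gaussian with variance proxy 1. A union bound over $1/4$-nets gives $\|G_S\|^2\lesssim d+|S|+x$ with probability at least $1-e^{-x}$. Take $x=3\log n$ for the clusters, and $x=4|S|\log(en/|S|)$ for general $S$. Then, with probability $1-O(n^{-2})$,

$$
\|G_{C_a}\|^2\le C_1\ell\ \text{ for all }a,\qquad\|G_S\|^2\le C_1\Big(d+|S|\log\frac{en}{|S|}\Big)\ \text{ for all }S.
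$$

On this event $\|e_a\|^2\le C_1$ and $\|G\|^2\le C_1n$, so Lemma 2 applies. Its $O(\cdot)$ term is at most $\Delta_{ab}^2/4$ in absolute value, because $s^2\ge Ck$. Since $f(\widehat Y)\le0$,

$$
\frac{s^2t}2\le\Lambda+2\sqrt{2t}\,\|W\|_F,\qquad\Lambda:=\sum_a\sum_{i\in C_a}\sum_{b\ne a}\Big(4|\langle g_i,\mu_a-\mu_b\rangle|-\frac{\Delta_{ab}^2}4\Big)_+.
$$

Thus $t\lesssim\Lambda/s^2+\|W\|_F^2/s^4$. Integrating the sub-Gaussian tail gives $\mathbb E\Lambda\lesssim nke^{-cs^2}$.

A column of $W$ with support $S$ and norm $L$ satisfies

$$
4s^2|S|\le L^2\le C_2\Big(d+|S|\log\frac{en}{|S|}\Big).
$$

Apply the inequality $x\log(en/x)\le\lambda x+ne^{-\lambda}$ with $\lambda=s^2/C_2$. The term $s^2|S|\le L^2/4$ can be absorbed, which leaves $L^2\lesssim d+ne^{-s^2/C_2}$.

Since $\operatorname{err}(\widehat Y)\le1/2$ always, we obtain $\mathbb E\operatorname{err}(\widehat Y)\lesssim ke^{-cs^2}+kd/(ns^4)+n^{-2}$. The factor $k$ in the first term is absorbed using $s^2\ge Ck$. ∎

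### Step 3: the upper bounds in Theorem 3

From now on we assume (5) and work on the following event, which is established in the Appendix.

**Fact 1.** *With probability $1-O(n^{-2})$, the following hold uniformly over all indices, sets $S\subset[n]$, unit vectors $u$ and real $x$.*

*(a) $\|g_i\|=(1+o(1))\sqrt d$ and $|\langle g_i,\mu_a-\mu_b\rangle|\le4\Delta_{ab}\sqrt{\log n}$.*

*(b) $\|G_S\|\le\sqrt d+4\sqrt{|S|\log n}$.*

*(c) $\|\frac1\ell\sum_{i\in C_a}g_ig_i^\top-I\|=o(1)$. This remains true if any $o(\ell)$ terms are deleted.*

*(d) The numbers $\rho(\langle g_i,u\rangle)$, $i\in C_a$, have average $m+o(1)$. The fraction of them exceeding $x$ is $\mathbb P\{\rho(Z)>x\}+o(1)$.*

**Lemma 3.** *For any $c_1,\dots,c_k$ with $\max_a\|e_a\|\le R\le1$, each column of $W$ has norm at most $(2+o(1))R\sqrt d$, and $W$ has $o(\ell)$ nonzero rows.*

Since $\langle\tilde g_i,u\rangle\le\rho(\langle g_i,u\rangle)$, Fact 1(d) shows that the empirical means satisfy $\|e_a\|\le m+o(1)<1$. Therefore

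$$
\omega:=\max_a\|W_{\bullet a}\|\le(2m+o(1))\sqrt d.
$$

By Fact 1(a,c) and (5), Lemma 2 simplifies to

$$
f(Y)=(1+o(1))\,\mathcal D(Y)-2\langle X,W\rangle,\qquad\mathcal D(Y):=\sum_i\sum_{b\ne\sigma(i)}X_{ib}\Delta_{\sigma(i)b}^2\ge s^2t. \tag{8}
$$

The next lemma gives the sharp constants. It shows that errors on a small set of rows force at least as much error on the other rows, up to a factor $1-o(1)$.

**Lemma 4.** *Let $Y$ be feasible and let $V\subset[n]$ have size $o(\ell)$. Set*

$$
x_a:=\sum_{i\in V\setminus C_a}X_{ia},\qquad y_a:=\sum_{i\in V\cap C_a}\xi_i,\qquad M:=\sum_{i\in V}\xi_i=\sum_ax_a=\sum_ay_a.
$$

*Then $2M\le M+\sum_a\max\{x_a,y_a\}\le(1+o(1))\,t$.*

Let $V$ index the nonzero rows of $W$. Then $\langle X,W\rangle\le\omega\sum_a\|(X_V)_{\bullet a}\|$. The squared norm of column $a$ of $X_V$ is at most $x_a+y_a$, and also at most $x_a^2+y_a^2$.

The first bound gives $\sum_a\|(X_V)_{\bullet a}\|\le\sqrt{2kM}$. To use the second, note that for $x,y\ge0$,

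$$
\sqrt{2(x^2+y^2)}=\sqrt{(x+y)^2+(x-y)^2}\le x+y+\frac{|x-y|}2=\frac{x+y}2+\max\{x,y\}.
$$

Lemma 4 now yields

$$
\langle X,W\rangle\le(1+o(1))\,\omega\min\big\{\sqrt{kt},\ t/\sqrt2\big\}.
$$

Combining this with (8) and $f(\widehat Y)\le0$, we get

$$
s^2t\le\mathcal D(\widehat Y)\le(4m+o(1))\sqrt d\,\min\big\{\sqrt{kt},\ t/\sqrt2\big\}. \tag{9}
$$

The first term of the minimum gives $t\le(16m^2+o(1))kd/s^4$, which is the upper bound in (a). The second forces $t=0$ when $s^4\ge(8m^2+\eta)d$, which is the first claim in (b). For use in Section 7, we record that (9) also gives

$$
\mathcal D(\widehat Y)=O(kd/s^2)=o(d). \tag{10}
$$

### Step 4: the hard instance

Fix $\epsilon\in(0,1)$, set $r_*:=8m^2d/s^4$ and $r:=\lfloor r_*/(1+\epsilon)\rfloor$, and suppose $r\ge1$. We construct an instance on which every solution satisfies

$$
\operatorname{err}(\widehat Y)\ge(1-o(1))\,kr/n. \tag{11}
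$$

Taking $\epsilon$ small then gives the remaining claims of both (a) and (b).

Place the centers so that every $\Delta_{ab}$ equals $s$, which is possible since $k\le d$. Fix target sets $V_a\subset C_a$ of size $r=o(\ell)$, and put

$$
v_a:=\sum_{i\in V_{a-1}}g_i-\sum_{i\in V_a}g_i,\qquad u_a:=v_a/\|v_a\|.
$$

With probability $1-o(1)$, $\|v_a\|=(1+o(1))\sqrt{2rd}$ for all $a$.

The adversary leaves the targets unchanged. For $i\in C_a\setminus V_a$, it sets $\alpha_i=1$ if $\langle g_i,u_a\rangle\ge0$ and $\alpha_i=-\theta$ otherwise. Thus $\langle\tilde g_i,u_a\rangle=\rho(\langle g_i,u_a\rangle)$ for these points. By Fact 1(c) and Cauchy–Schwarz, $\frac1\ell\sum_{i\in V_a}|\langle g_i,u_a\rangle|=o(1)$. Fact 1(d) then gives $\langle e_a,u_a\rangle=m+o(1)$.

Set $w_0:=m\sqrt{2d/r}$, so that

$$
2w_0/s^2=\sqrt{r_*/r}\in[\sqrt{1+\epsilon},\,2].
$$

Let $W^0$ be the matrix whose column $a$ equals $w_0$ on $V_{a-1}$, $-w_0$ on $V_a$, and zero elsewhere. Then $\|W^0_{\bullet a}\|^2=4m^2d$, and

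$$
\langle W_{\bullet a},W^0_{\bullet a}\rangle=w_0\big(2\langle v_a,e_a\rangle+O(rs)\big)=(4m^2+o(1))d.
$$

Since $\|W_{\bullet a}\|^2\le(4m^2+o(1))d$, it follows that $\|W-W^0\|_F=o(\sqrt{kd})$. Also $d\asymp rs^4$ and $\|X\|_F^2\le2t$. So for feasible $Y$ with $t=O(kr)$, (8) becomes

$$
f(Y)=s^2t-2\langle X,W^0\rangle+o(krs^2).
$$

We apply this to two matrices.

- Let $Y'$ be the cluster matrix obtained by moving each $V_a$ to cluster $a+1$. It has $t=2kr(1-r/\ell)$ and $\langle X,W^0\rangle=w_0t$. Hence $f(Y')=-2kr(2w_0-s^2)+o(krs^2)$.
- The solution $\widehat Y$ has $t=O(kr)$ by Step 3. Lemma 4 with $V=\bigcup_aV_a$ gives $\langle X,W^0\rangle\le2w_0M\le(1+o(1))w_0t$. Hence $f(\widehat Y)\ge-t(2w_0-s^2)-o(krs^2)$.

Now $f(\widehat Y)\le f(Y')$, and $2w_0-s^2$ is at least a positive constant times $s^2$. Therefore $\widehat Y$ has $t\ge(2-o(1))kr$, which is (11). ∎

### 6.1 Proof of Lemma 2

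Let $H$ and $\widetilde G$ have rows $h_i$ and $\tilde g_i$. Set $B:=Y-Y^*$, $P:=Y^*/\ell$ and $N:=(I-P)H=(I-P)\widetilde G$. The matrix $P$ is an orthogonal projection, and row $i$ of $PH$ is $c_{\sigma(i)}$.

Since $B\mathbf 1=0$, we have $\langle B,A\rangle=-2\langle B,HH^\top\rangle$. Substitute $H=PH+N$, and use $B\mathbf 1=0$ and $Y^*N=0$:

$$
f(Y)=\sum_a\sum_{i\in C_a}\sum_{b\ne a}X_{ib}\Big[\|c_a-c_b\|^2-4\langle h_i-c_a,c_b-c_a\rangle\Big]-\frac2\ell\langle Y,NN^\top\rangle.
$$

The bracket equals twice the left side of (7) minus $\|c_a-c_b\|^2$, and $\|c_a-c_b\|^2=\Delta_{ab}^2+O(\Delta_{ab})$.

The matrix $(I-P)Y(I-P)$ is positive semidefinite with trace $n-\sum_i(1-\xi_i)=t$. Moreover $\|\widetilde G\|\le\|G\|$. Thus $0\le\langle Y,NN^\top\rangle\le t\|G\|^2$, and the last term above is $O(kt)$. ∎

### 6.2 Proof of Lemma 3

Let a column have support $S$ and norm $L$. Then $\sqrt{|S|}\le L/(2s)$, so Fact 1(b) gives

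$$
L\le2R\|G_S\|\le2R\sqrt d+\frac{4\sqrt{\log n}}s\,L.
$$

By (5), $L\le(2+o(1))R\sqrt d$, and hence $|S|=O(d/s^2)$. The number of nonzero rows is $O(kd/s^2)=o(\ell)$. ∎

### 6.3 Proof of Lemma 4

We first show that

$$
|Y_{ij}-Y_{ij}^*|\le2(\xi_i+\xi_j)\qquad\text{for all }i,j. \tag{12}
$$

Write $Y_{ij}=\langle\phi_i,\phi_j\rangle$ with unit vectors $\phi_i$, and let $\bar\phi_a$ be their average over $C_a$. For $i\in C_a$ we have $\langle\phi_i,\bar\phi_a\rangle=1-\xi_i$, so $\|\phi_i-\bar\phi_a\|^2\le2\xi_i$. If also $j\in C_a$, then $1-Y_{ij}=\frac12\|\phi_i-\phi_j\|^2\le2(\xi_i+\xi_j)$. If $j\in C_b$ with $b\ne a$, then

$$
Y_{ij}=\langle\phi_i-\bar\phi_a,\phi_j-\bar\phi_b\rangle+X_{ib}+X_{ja}-\langle\bar\phi_a,\bar\phi_b\rangle\le2\sqrt{\xi_i\xi_j}+\xi_i+\xi_j,
$$

because $Y\ge0$. This proves (12).

For $j\in C_a$, there are two expressions for $\xi_j$:

$$
\ell\xi_j=\sum_{i\notin C_a}Y_{ij}=\sum_{i\in C_a}(1-Y_{ij}).
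$$

Keep only the terms with $i\in V$ in either sum, and add over $j\in C_a\setminus V$. This gives

$$
\sum_{j\in C_a\setminus V}\xi_j\ge\max\{x_a,y_a\}-\frac1\ell\sum_{j\in C_a\cap V}\sum_{i\in V}|Y_{ij}-Y^*_{ij}|.
$$

Summing over $a$ and using (12), we obtain $t-M\ge\sum_a\max\{x_a,y_a\}-4|V|M/\ell$. The lemma follows since $M\le t$ and $|V|=o(\ell)$. ∎

## 7 Proof of Theorem 4

For $\theta=0$ the lower bounds are vacuous. For $\theta>0$, apply Theorem 1 with $r=\lfloor8(1-\epsilon)^3q_\theta^2d/s^4\rfloor$ and an arbitrarily small fixed $\epsilon$. Under (5), $r\le\ell/2$ and $\beta\to0$. This gives the lower bounds in (a) and (b).

For the upper bounds we work on the event of Fact 1. Its complement adds $O(n^{-2})=o(kd/(ns^4))$ to the expected error.

### Step 1: estimating the centers

The next proposition is proved in Section 7.1.

**Proposition 1.** *Let $p\in[0,1]^n$ have sum $\ell$, and suppose that $\sum_jp_j\Delta^2_{a\sigma(j)}\le d$. Then the output of Algorithm 1 satisfies $\|\nu-\mu_a\|\le q_\theta+o(1)$, uniformly in $p$ and $a$.*

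By (10), $\sum_{i,j}\widehat Y_{ij}\Delta^2_{\sigma(i)\sigma(j)}=\ell\,\mathcal D(\widehat Y)=o(\ell d)$. So all but $o(\ell)$ rows $i$ of $\widehat Y$ meet the hypothesis with $a=\sigma(i)$. Call the corresponding $\nu_i$ *good*. Each good point is within $q_\theta+o(1)<1$ of its center.

Every good point is popular. Every popular point is within 2 of a good point, hence within 3 of a center. As $s\to\infty$, the maximal family therefore has exactly one member near each center.

The ball of radius 4 around the member near $\mu_a$ lies within distance 7 of $\mu_a$. It contains all the good points of cluster $a$, no other good points, and $o(\ell)$ further points. After relabeling,

$$
\max_a\|c_a-\mu_a\|\le q_\theta+o(1).
$$

Form $W$ from these centers. By Lemma 3, its columns have norm at most $\omega:=(2q_\theta+o(1))\sqrt d$. By (7) and Fact 1(a), for $i\in C_a$ and $b\ne a$,

$$
\|h_i-c_b\|^2+W_{ib}-\|h_i-c_a\|^2-W_{ia}\ge\Delta_{ab}^2-O\big(\Delta_{ab}\sqrt{\log n}\big)\ge\gamma. \tag{13}
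$$

Note that $\gamma=(1-o(1))s^2$.

### Step 2: the randomized rule

The rule is well defined by the following lemma, proved in Section 7.2.

**Lemma 5.** *For $\gamma>0$ and every $x$, $\ \sum_a(1-D_a(x)/\gamma^2)_+\le1$.*

Given the data, point $i$ is mislabeled with probability at most $D_{\sigma(i)}(h_i)/\gamma^2$. By (13), row $i$ of $W$ is feasible in the program (4) defining $D_{\sigma(i)}(h_i)$. The expected number of mistakes is therefore at most

$$
\frac{\|W\|_F^2}{\gamma^2}\le(4q_\theta^2+o(1))\frac{kd}{s^4}.
$$

This proves (a).

### Step 3: the balanced rule

Consider a balanced labeling other than $\sigma$. For each $a$, the same number $n_a$ of points enter and leave cluster $a$. By (13) and Cauchy–Schwarz, its cost exceeds that of $\sigma$ by at least

$$
\gamma\sum_an_a-\omega\sum_a\sqrt{2n_a}\ \ge\ (\gamma-\sqrt2\,\omega)\sum_an_a,
$$

where we used that each $n_a$ is an integer. This is positive when $s^4\ge(8q_\theta^2+\eta)d$, which proves (b). ∎

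### 7.1 Proof of Proposition 1

Algorithm 1 commutes with translations, so assume $\mu_a=0$.

**Points from other clusters.** The hypothesis gives

$$
\sum_{j\notin C_a}p_j=\sum_{j\in C_a}(1-p_j)\le d/s^2. \tag{14}
$$

For a unit vector $v$, the sum $\sum_{j\notin C_a}p_j\langle g_j,v\rangle^2$ is at most the sum of the $\lceil d/s^2\rceil$ largest values of $\langle g_j,v\rangle^2$. This is $O(d)$ by Fact 1(b). Using the hypothesis again,

$$
\Big\|\sum_{j\notin C_a}p_jh_jh_j^\top\Big\|=O(d)=o(\ell/K). \tag{15}
$$

**The weights.** By Jensen's inequality, (15) and Fact 1(c), we have $\|\bar h\|\le1+o(1)$. For $j\in C_a$, Fact 1(a) then gives

$$
\|h_j-\bar h\|/\sqrt d=(1+o(1))|\alpha_j|+O(d^{-1/2}).
$$

Since $K=o(d)$, it follows that

$$
w_j=(1+o(1))\min\{K,\alpha_j^{-2}\},\qquad j\in C_a. \tag{16}
$$

In particular, $\bar w\ge1-o(1)$. Let $Q:=\frac1\ell\sum_jp_jw_jh_jh_j^\top$. By (15), (16) and Fact 1(c), $Q\preceq(1+o(1))I$. Since $\Sigma=Q-\bar wzz^\top$ is positive semidefinite,

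$$
\bar w\|z\|^2\le1+o(1). \tag{17}
$$

**The line passes near the center.** We claim that $\|z-\langle z,u\rangle u\|=o(1)$. Let $S:=\{j\in C_a:\alpha_j^2<1/K\}$.

- Suppose $|S|\ge\ell/\sqrt K$. Then (14) and (16) give $\bar w\ge(1-o(1))\sqrt K\to\infty$. So $\|z\|=o(1)$ by (17).
- Suppose $|S|<\ell/\sqrt K$. By (14), at most $d/s$ indices in $C_a$ have $p_j<1-1/s$. Thus $p_jw_j\alpha_j^2=1+o(1)$ for all but $o(\ell)$ indices in $C_a$. Fact 1(c) gives $\|Q-I\|=o(1)$, that is, $\Sigma=I-\bar wzz^\top+o(1)$ in spectral norm. Since $u$ minimizes $u^\top\Sigma u$, we get $\bar w\langle z,u\rangle^2\ge\bar w\|z\|^2-o(1)$. The claim follows because $\bar w\ge1-o(1)$.

**The median.** Fix $\delta>0$ and suppose $y>q_\theta+\delta$. By (14), at least $\ell/2-d/s^2$ indices $j\in C_a$ satisfy

$$
\rho(\langle g_j,u\rangle)\ge\langle h_j,u\rangle>q_\theta+\delta.
$$

For large $n$ this contradicts Fact 1(d), because $\mathbb P\{\rho(Z)>q_\theta+\delta\}<1/2$. The same argument applies to $-u$, so $|y|\le q_\theta+o(1)$. Finally, $\|\nu\|^2=\|z-\langle z,u\rangle u\|^2+y^2$. ∎

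### 7.2 Proof of Lemma 5

Let $J:=\{a:D_a(x)<\gamma^2\}$ and $L:=|J|$. We may assume $L\ge2$. Let $v^{(a)}$ attain the minimum in (4). Add the constraints over all ordered pairs of distinct $a,b\in J$. The distances cancel, leaving

$$
\sum_{a\in J}\Big(\sum_{b\in J\setminus\{a\}}v^{(a)}_b-(L-1)v^{(a)}_a\Big)\ge L(L-1)\gamma.
$$

The squares of the coefficients on the left sum to $L^2(L-1)$. Cauchy–Schwarz gives $\sum_{a\in J}D_a(x)\ge(L-1)\gamma^2$, which is the claim. ∎

## 8 Conclusion

In the regime (5), the adversary's effect on clustering is set by how far it can displace an estimate of a center. It can move the empirical mean by $m_\theta$, and this determines the error of the SDP. It can make two centers at distance $2q_\theta$ indistinguishable, and this determines the minimax error.

Our sharp upper bounds use spherical Gaussian noise and the regime (5). We have not determined the constants for unknown covariances, for $n=O(kd)$, or for $s^2\asymp\log n$. At $\theta=0$ we show only that the minimax error is of smaller order than $kd/(ns^4)$.

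## Appendix: Proof of Fact 1

Part (a) follows from Gaussian tail bounds and a union bound, since $d\gg\log n$.

For fixed $S$, we have $\|G_S\|\le\sqrt d+\sqrt{|S|}+x$ with probability at least $1-e^{-x^2/2}$ [4]. Taking $x^2=8|S|\log n$ and summing over nonempty $S$ gives (b).

Also by [4], all singular values of $G_{C_a}$ lie within $\sqrt d+x$ of $\sqrt\ell$ with probability at least $1-2e^{-x^2/2}$. Taking $x^2=6\log n$ gives the first claim of (c).

Half-spaces in $\mathbb R^d$ have VC dimension $d+1$. The VC bound [15, Theorem 8.3.23] and the bounded differences inequality show that, with probability $1-O(n^{-2})$, the empirical measure of $\{g_i\}_{i\in C_a}$ matches the Gaussian measure on all half-spaces, for all $a$, up to $O(\sqrt{(d+\log n)/\ell})=o(1)$. This gives the second claim of (d).

Write $z_i=\langle g_i,u\rangle$ and fix $L>0$. Integrating tail frequencies shows that the averages over $C_a$ of $\min\{\rho(z_i),L\}$ and of $\min\{z_i^2,L\}$ converge to their expectations, uniformly in $u$ and $a$. Since $0\le\rho(z)-\min\{\rho(z),L\}\le z^2/L$, letting $L\to\infty$ gives the first claim of (d).

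The average of $z_i^2$ is $1+o(1)$, so the average of $(z_i^2-L)_+$ also converges uniformly. For $S\subset C_a$, this yields

$$
\frac1\ell\sum_{i\in S}z_i^2\le\frac{L|S|}\ell+\mathbb E(Z^2-L)_++o(1).
$$

If $|S|=o(\ell)$, letting $n\to\infty$ and then $L\to\infty$ proves the second claim of (c). ∎

## References

[1] P. Awasthi and A. Vijayaraghavan. Clustering semi-random mixtures of Gaussians. *ICML*, 2018. arXiv:1711.08841.

[2] J. Chen and Y. Yang. Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. arXiv:2612.33677, 2026.

[3] X. Chen and Y. Yang. Cutoff for exact recovery of Gaussian mixture models. *IEEE Transactions on Information Theory*, 2021.

[4] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[5] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robustly learning a Gaussian: getting optimal error, efficiently. *SODA*, 2018.

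[6] Y. Fei and Y. Chen. Hidden integrality and semi-random robustness of SDP relaxation for sub-Gaussian mixture model. *Mathematics of Operations Research*, 2022. arXiv:1803.06510.

[7] U. Feige and J. Kilian. Heuristics for semirandom graph problems. *Journal of Computer and System Sciences*, 2001.

[8] C. Giraud and N. Verzelen. Partial recovery bounds for clustering with the relaxed $K$-means. *Mathematical Statistics and Learning*, 2019.

[9] P. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 1964.

[10] K. Lai, A. Rao and S. Vempala. Agnostic estimation of mean and covariance. *FOCS*, 2016.

[11] Y. Lu and H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.

[12] A. Moitra, W. Perry and A. Wein. How robust are reconstruction thresholds for community detection? *STOC*, 2016.

[13] M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics*, 2022.

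[14] D. Tyler. A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 1987.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
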